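\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{An Elementary Proof of the Error Bound\\ for Parameterized Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the Wasserstein-2 error bound of Jin and Zhou
\cite{JZ} for parameterized game dynamics, under the same hypothesis and with
the same constants. The original proof uses an optimal transport map, because
its Lipschitz hypothesis is stated for pairs of pushforward maps. We observe
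that a pair of affine maps turns this hypothesis into a pointwise Lipschitz
bound on the velocity field. The theorem is then an inequality between two
curves in $\R^d$, averaged over an arbitrary coupling. No existence theorem
from optimal transport is needed, and no expectation is differentiated. The
same comparison also gives the best possible constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

Game dynamics model how players revise their strategies, and so whether and how
they reach a Nash equilibrium. When strategies are continuous and revisions are
noisy, the state of play is a probability density $\rho(\cdot,t)$ that solves a
Fokker--Planck equation. This equation has one space variable per player, and
for a non-potential game it need not be a gradient flow.

Jin and Zhou \cite{JZ} approximate $\rho(\cdot,t)$ by the image
$\rho_{\theta(t)}$ of a fixed measure $\lambda$ under a parameterized map
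$T_{\theta(t)}$. Their main theorem \cite[Theorem~3]{JZ} bounds the
Wasserstein-2 error by the initial error and a projection error.

Their proof is short, but it has one deep input. The Lipschitz hypothesis
compares two \emph{maps} in $L^2(\lambda)$, whereas the initial error is an
infimum over \emph{couplings}. To connect the two, the proof couples the
initial densities by a Monge map, whose existence is Brenier's theorem
\cite{Brenier}. It then differentiates the mean square distance between the
exact and the approximate particles.

This leads us to ask what the hypothesis says about two individual points. It
says that the velocity field is Lipschitz. Any exact trajectory can therefore
be compared with any approximate one, and the choice of coupling no longer
matters. The contributions of this note are the following.
\begin{itemize}
\item We prove the theorem of \cite{JZ} from the definition of the Wasserstein
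distance and one deterministic inequality (Theorem~\ref{thm:main}).
\item We obtain from the same comparison a sharper bound, and show that it is
attained (Remark~\ref{rem:sharp} and Section~\ref{sec:equality}).
\item We also treat the reading of the theorem in which the score is computed
from the parameterized density, and show that the hypothesis then forces the
diffusion term to vanish (Proposition~\ref{prop:self}).
\end{itemize}

Section~\ref{sec:lit} credits the earlier work, and Section~\ref{sec:prelim}
fixes the setting. Section~\ref{sec:framework} contains the theorem and its
proof. Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:discussion} describes what has been simplified and what has
not.

\section{Literature Review}\label{sec:lit}

Liu, Li, Zha and Zhou \cite{LLZZ} proved Wasserstein error bounds for
parameterized Fokker--Planck equations with gradient drift. The proof in
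\cite{JZ} follows that of \cite[Theorem~3.7]{PWGF} for parameterized
Wasserstein gradient flows, including its use of a Monge map. Gonnella, Mula,
Pichi and Rozza \cite[Theorem~4.2]{GMPR} give a related estimate through the
monotonicity of the Wasserstein subdifferential, which requires an energy
functional.

The comparison of an exact and an approximate solution of a Lipschitz
differential equation is classical \cite[Section~I.10]{HNW}. Feischl, Lasser,
Lubich and Nick \cite[Proposition~3.1]{FLLN} give a short proof for parametric
approximation in a Hilbert space. Applied to the flow maps in $L^2(\lambda)$,
their estimate has initial error $\|T_{\theta(0)}-\mathrm{id}\|_{L^2(\lambda)}$.
This can be positive when the Wasserstein error is zero, as for
$T_{\theta(0)}=-\mathrm{id}$ and a symmetric $\lambda$. To reach the theorem of
\cite{JZ} within $L^2(\lambda)$, one still has to construct an optimal or nearly
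optimal transport map.

Carrying a coupling along characteristics is Dobrushin's method
\cite{Dobrushin}; see also \cite{FP}. The calculations closest to ours are
those of Shen et al.\ \cite[Lemma~9]{Shen} and of Albergo and Vanden-Eijnden
\cite[Proposition~3]{AV}. They work with a pointwise Lipschitz field and start
both flows from the same density. That a Lipschitz composition operator on
$L^2$ comes from a Lipschitz function is also a known principle \cite{AZ}, and
Cavagnari, Savar\'e and Sodini \cite{CSS} prove much more general pointwise
representations. We claim none of these ideas. Our observation is that a
two-line instance of the last one removes optimal transport maps from the proof
of \cite[Theorem~3]{JZ}.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the Wasserstein distance, pushforward maps and the
dynamics to be approximated.

\subsection{Wasserstein Distance and Pushforward Maps}

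Let $\Gamma(\nu_1,\nu_2)$ be the set of couplings of two probability measures
on $\R^d$ with finite second moments. We identify a measure with its density.
By definition,
\[
  W_2^2(\nu_1,\nu_2)=\inf_{\gamma\in\Gamma(\nu_1,\nu_2)}\int|x-y|^2\,d\gamma(x,y).
\]
Fix a reference measure $\lambda$ with a density and a finite second moment. A
\emph{pushforward map} is a map $T\in L^2(\lambda;\R^d)$ whose image measure
$T_\sharp\lambda$ has a density. For such a map,
\begin{equation}\label{eq:W}
  W_2^2(\nu,T_\sharp\lambda)
  =\inf_{\gamma\in\Gamma(\nu,\lambda)}\int|x-T(z)|^2\,d\gamma(x,z),
\end{equation}
because the couplings $(x,y)$ of $\nu$ and $T_\sharp\lambda$ are exactly the
pairs $(x,T(z))$ with $x\sim\nu$ and $z\sim\lambda$. Indeed, if $T$ is
invertible, as a Neural ODE is, take $z=T^{-1}(y)$. Otherwise draw $z$ from
$\lambda$ conditioned on $T(z)=y$.

\subsection{Best Response Dynamics}

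Consider $d$ players with $C^1$ payoffs $\Pi_1,\dots,\Pi_d$ on $\R^d$, and put
$\bmu=(\partial_1\Pi_1,\dots,\partial_d\Pi_d)^\top$. Let $D$ be any constant,
symmetric, positive semidefinite diffusion matrix. The Fokker--Planck equation
of the stochastic best response dynamics can be written as
\begin{equation}\label{eq:FPE}
  \partial_t\rho+\nabla\cdot(\rho v)=0,
  \qquad v(x,t)=\bmu(x)-\tfrac12D\nabla\log\rho(x,t).
\end{equation}
We keep the setting of \cite[Definition~2]{JZ}: $\lambda=\rho(\cdot,0)$, and
$\rho(\cdot,t)$ is the law of the particle
\begin{equation}\label{eq:particle}
  \dot\bx(t)=v(\bx(t),t),\qquad \bx(0)=x_0,
\end{equation}
when $x_0\sim\rho(\cdot,0)$. This is the method of characteristics. For a
smooth solution it follows from Liouville's formula for
$J=\det(\partial\bx(t)/\partial x_0)$, which gives
$\frac{d}{dt}[\rho(\bx(t),t)J]=[\partial_t\rho+\nabla\cdot(\rho v)]J=0$.

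We take $v(\cdot,t)$ to be continuous, as it is when $\rho(\cdot,t)$ is
positive and $C^1$, or when $D=0$. Remark~\ref{rem:rough} shows that this is
only a convenience. Solutions of ordinary differential equations are locally
absolutely continuous, and time derivatives are taken almost everywhere.

\section{Parameterized Framework}\label{sec:framework}

In this section, we state the parameterized equation and prove its error bound.
We then consider the variant in which the score is computed from the
approximation itself.

\subsection{The Parameterized Equation}

Let $T_\theta$, $\theta\in\Theta\subset\R^n$, be pushforward maps that are $C^1$
in $\theta$, with $\partial_\theta T_\theta\in L^2(\lambda)$, and put
$\rho_\theta=T_{\theta\sharp}\lambda$. The velocity that
\cite[equation~(27)]{JZ} assigns to a map $T$ is
\[
  f_t(T)(z)=v(T(z),t).
\]
With $\widehat G(\theta)=\int\partial_\theta T_\theta^\top\,\partial_\theta
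T_\theta\,d\lambda$, the parameter evolves by
\begin{equation}\label{eq:theta}
  \dot\theta=\widehat G(\theta)^\dagger
  \int\partial_\theta T_\theta^\top f_t(T_\theta)\,d\lambda,
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse. For each $z$, the
approximate trajectory $\by(t)=T_{\theta(t)}(z)$ satisfies
\begin{equation}\label{eq:y}
  \dot\by(t)=v(\by(t),t)+r(z,t),
  \qquad r:=\partial_\theta T_\theta\,\dot\theta-f_t(T_\theta).
\end{equation}

\subsection{Error Analysis in Wasserstein-2 Metric}

The next assumption and definition are those of \cite{JZ}. There the dependence
of $f$ on time is left implicit, and $C$ and $\delta_0$ are uniform over the
time interval considered.

\begin{assumption}\label{as:lip}
For some $C>0$, all $t$ and all pushforward maps $T,\widetilde T$,
\[
  \int|f_t(T)-f_t(\widetilde T)|^2\,d\lambda
  \leqslant C\int|T-\widetilde T|^2\,d\lambda .
\]
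\end{assumption}

\begin{definition}\label{def:delta}
The projection error is
\[
  \delta_0=\sup_{\theta,\,t}\ \min_{\xi\in\R^n}
  \int|\partial_\theta T_\theta\,\xi-f_t(T_\theta)|^2\,d\lambda .
\]
\end{definition}

The minimizers $\xi$ are the solutions of the normal equations
$\widehat G\xi=\int\partial_\theta T_\theta^\top f_t(T_\theta)\,d\lambda$. Since
$\widehat G\widehat G^\dagger\widehat G=\widehat G$, the vector
\eqref{eq:theta} is one of them. Thus
\begin{equation}\label{eq:r}
  \int|r(z,t)|^2\,d\lambda(z)\leqslant\delta_0 .
\end{equation}

\begin{theorem}[{Jin and Zhou \cite[Theorem~3]{JZ}}]\label{thm:main}
Let $\rho$ solve \eqref{eq:FPE}, let $\theta$ solve \eqref{eq:theta}, and put
$\epsilon=W_2^2(\rho_{\theta(0)},\rho(\cdot,0))$. Under
Assumption~\ref{as:lip},
\begin{equation}\label{eq:main}
  W_2^2(\rho_{\theta(t)},\rho(\cdot,t))
  \leqslant e^{(1+2C)t}\epsilon
  +\frac{2\delta_0}{1+2C}\bigl(e^{(1+2C)t}-1\bigr).
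\end{equation}
\end{theorem}

\begin{proof}
Apply Assumption~\ref{as:lip} to $T(z)=x+hz$ and $\widetilde T(z)=y+hz$. Its
right side is $C|x-y|^2$ for every $h>0$, so Fatou's lemma as $h\to0$ gives
\begin{equation}\label{eq:pointwise}
  |v(x,t)-v(y,t)|^2\leqslant C|x-y|^2\qquad\text{for all }x,y\in\R^d .
\end{equation}

Fix two points $x_0$ and $z$, and put $u=\by-\bx$ and $a=1+2C$. By
\eqref{eq:particle}, \eqref{eq:y}, \eqref{eq:pointwise} and
$2u\cdot w\leqslant\frac12|u|^2+2|w|^2$,
\[
  \tfrac{d}{dt}|u|^2=2u\cdot\bigl(v(\by,t)-v(\bx,t)\bigr)+2u\cdot r
  \leqslant a|u|^2+2|r|^2 .
\]
Multiplying by $e^{-at}$ and integrating, we get
\begin{equation}\label{eq:curves}
  |\by(t)-\bx(t)|^2\leqslant e^{at}\,|T_{\theta(0)}(z)-x_0|^2
  +2\int_0^te^{a(t-s)}|r(z,s)|^2\,ds .
\end{equation}

Average \eqref{eq:curves} over any coupling of $x_0\sim\rho(\cdot,0)$ and
$z\sim\lambda$. The left side has mean at least
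$W_2^2(\rho_{\theta(t)},\rho(\cdot,t))$. The last term depends on $z$ alone, so
by Tonelli's theorem and \eqref{eq:r} its mean is at most
$2\delta_0(e^{at}-1)/a$. By \eqref{eq:W}, the mean of the remaining term has
infimum $e^{at}\epsilon$ over all couplings. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Sharp constants]\label{rem:sharp}
Put $L=\sqrt C$. By \eqref{eq:pointwise} and the triangle inequality,
$\frac{d}{dt}|u|\leqslant|\dot u|\leqslant L|u|+|r|$, and hence
$|u(t)|\leqslant e^{Lt}|u(0)|+\int_0^te^{L(t-s)}|r(z,s)|\,ds$. Take the $L^2$
norm with respect to a coupling, apply Minkowski's inequality, and pass to the
infimum. The result is
\begin{equation}\label{eq:sharp}
  W_2(\rho_{\theta(t)},\rho(\cdot,t))
  \leqslant e^{Lt}\sqrt\epsilon+\sqrt{\delta_0}\,\frac{e^{Lt}-1}{L}.
\end{equation}
This is the Wasserstein counterpart of \cite[Proposition~3.1]{FLLN}.
\end{remark}

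\begin{remark}[Continuity is not needed]\label{rem:rough}
Suppose that $v$ is only Borel, and fix $t$. Translation is continuous for
local convergence in measure, so along some sequence $h\to0$ we have
$v(x+hz,t)\to v(x,t)$ for $dx\otimes\lambda$-almost every $(x,z)$. Fatou's lemma
then gives \eqref{eq:pointwise} for all $x,y$ outside a Lebesgue null set. Both
$\bx(t)$ and $\by(t)$ have densities, so they avoid this set almost surely. By
Fubini's theorem, under any coupling, almost every pair of trajectories
satisfies \eqref{eq:pointwise} at almost every time. The proof uses no more
than this.
\end{remark}

\subsection{The Self-consistent Score}

The formula for $f$ in \cite{JZ} contains the exact density $\rho(\cdot,t)$, and
we have followed it. Algorithm~1 of \cite{JZ} evaluates the score from the
parameterized map instead, as does \cite{PWGF}. This corresponds to the
velocity
\[
  \widetilde f(T)=\bmu\circ T-\tfrac12s_T,
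  \qquad s_T=D(\nabla\log\rho_T)\circ T,
\]
where $\rho_T$ is the density of $T_\sharp\lambda$. It is noted in
\cite[Section~3.4]{PWGF} that the Fokker--Planck case is not Lipschitz. A
dilation makes this precise, and shows that our proof covers this reading as
well.

\begin{proposition}\label{prop:self}
If Assumption~\ref{as:lip} holds for $\widetilde f$, then $s_T=0$
$\lambda$-almost everywhere for each pushforward map $T$ for which $s_T$ is
defined. Moreover, Theorem~\ref{thm:main} remains true when $\widetilde f$
replaces $f_t$ in \eqref{eq:theta}, Assumption~\ref{as:lip} and
Definition~\ref{def:delta}.
\end{proposition}

\begin{proof}
Since $\rho_{hT}(x)=h^{-d}\rho_T(x/h)$, we have $s_{hT}=s_T/h$. The assumption
for the maps $2hT$ and $hT$, multiplied by $h^2$, reads
\[
  \int\Bigl|h\bigl(\bmu(2hT)-\bmu(hT)\bigr)+\tfrac14s_T\Bigr|^2d\lambda
  \leqslant Ch^4\int|T|^2\,d\lambda .
\]
Fatou's lemma as $h\to0$ gives $s_T=0$. In particular, the score term vanishes
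for the affine test maps, for $T_\theta$, and for the exact flow
$x_0\mapsto\bx(t)$. The proof of Theorem~\ref{thm:main} therefore applies with
$v=\bmu$.
\end{proof}

If $\rho(\cdot,0)$ is $C^1$, the choice $T=\mathrm{id}$ gives
$D\nabla\rho(\cdot,0)=0$. A probability density cannot be invariant along a
fixed direction, so under this reading the assumption forces $D=0$.

\section{Examples}\label{sec:examples}

In this section, we check that Assumption~\ref{as:lip}, with $f_t$, can hold for
a noisy non-potential game. We then show that \eqref{eq:sharp} cannot be
improved.

\subsection{A 2D Non-potential Game}

Take $\Pi_1=-\frac12x_1^2+x_1x_2$ and $\Pi_2=-\frac12x_2^2-x_1x_2$, with
$D=\sigma^2I$, $\sigma>0$, and $\rho(\cdot,0)=\mathcal N(0,q_0I)$. Then
$\rho(\cdot,t)=\mathcal N(0,q(t)I)$ with $\dot q=\sigma^2-2q$, and
\[
  v(x,t)=\Bigl(\frac{\sigma^2}{2q(t)}-1\Bigr)x+(x_2,-x_1)^\top .
\]
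The two terms are orthogonal, and $q(t)$ moves monotonically from $q_0$ toward
$\sigma^2/2$. Hence Assumption~\ref{as:lip} holds for all $t\geqslant0$ with
$C=1+(\sigma^2/(2q_0)-1)^2$.

\subsection{A Case of Equality}\label{sec:equality}

Let $L>0$ and $b,m\geqslant0$. Take $d=1$, $D=0$, $\Pi_1(x)=\frac12Lx^2+bx$ and
$\lambda=\mathcal N(m,1)$. Let $T_\theta(z)=\theta(z-m)$ for $\theta>0$, with
$\theta(0)=1$. Then $f_t(T_\theta)=L\theta(z-m)+b$, and constants are orthogonal
to $z-m$ in $L^2(\lambda)$. It follows that $C=L^2$, $\delta_0=b^2$,
$\epsilon=m^2$ and $\dot\theta=L\theta$. The two densities are
\[
  \rho_{\theta(t)}=\mathcal N(0,e^{2Lt}),\qquad
  \rho(\cdot,t)=\mathcal N\Bigl(e^{Lt}m+b\,\frac{e^{Lt}-1}{L},\ e^{2Lt}\Bigr).
\]
They are translates, so their Wasserstein distance is the difference of their
means. Thus \eqref{eq:sharp} is an equality at all times, for any prescribed
$C$, $\delta_0$ and $\epsilon$.

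\section{Discussion}\label{sec:discussion}

We have reduced the error bound of \cite{JZ} to inequality \eqref{eq:curves}
between two curves in $\R^d$. The original proof is already brief, and ours
keeps its classical Gr\"onwall step; Section~\ref{sec:equality} shows that the
exponential growth is real. The simplification lies in what the proof rests on.
A substitution of two affine maps replaces Brenier's theorem, and not even an
optimal coupling has to exist. The only average is taken at the end, over
nonnegative terms, so there is no differentiation under an expectation to
justify.

The pointwise form \eqref{eq:pointwise} also shows the limits of the theorem.
Assumption~\ref{as:lip} asks for a globally Lipschitz velocity field, score
included. With the self-consistent score it excludes diffusion altogether. An
analysis of that scheme with $D\neq0$ needs a different hypothesis, such as the
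conditions on the drift used in \cite{LLZZ} for the gradient case, and we have
not pursued it here.

\end{document}
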